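\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{dsfont}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\var}{\mathrm{var}}
\newcommand*{\dd}{\mathop{}\!\mathrm{d}}
\newcommand*{\ind}{\mathds{1}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\Ih}{\widehat{I}}
\newcommand*{\hh}{\widehat{h}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\DeclareMathOperator{\vol}{Vol}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{The price of not knowing the strata in tree-based Monte Carlo}
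\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A decision tree with $N$ leaves defines a stratified estimator of an integral
  over the unit cube of dimension $s$. Adaptive stratification tries to learn a
  good tree from evaluations of the integrand. We ask how many evaluations are
  needed to be as accurate as the best tree, for every square-integrable
  integrand. We prove that $N^{1+o(1)}$ evaluations suffice if and only if
  $s=o(\log N)$. Once $s$ is of order $\log N$, every estimator, however
  adaptive, needs $N^{1+c}$ evaluations for some $c>0$. On the positive side,
  we construct unbiased stratified estimators that match the best tree in any
  dimension. Up to factors logarithmic in $N$ and $s$, they use $N^{3/2}$
  evaluations in general, and $N$ evaluations for indicator functions. Linear
  rules, such as randomised quasi-Monte Carlo averages, need of the order of
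  $N^2$ evaluations when $s>N$, even for indicator functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{General motivation}

We consider the Monte Carlo estimation of
\[
  I(f)=\int_{[0,1)^s} f(x)\dd x,
\]
where $f$ is square integrable and may be evaluated at any point. A classical
way to reduce the variance is to cut the domain into $N$ strata of equal volume
and to draw one point in each. The cubic strata of \citet{haber} require
$N\geq 2^s$. In high dimension one can only afford to cut along a few
directions, and the right ones depend on $f$ and on the location. They have to
be learnt from evaluations of $f$, an idea already found in \citet{press}.

\citet{cwg} learn the strata by growing a decision tree on a pilot sample. They
compare the resulting estimator with an oracle, which grows its tree with full
knowledge of $f$. Their comparison covers integrands that increase in each
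coordinate at a speed bounded above and below, and it is asymptotic, with $s$
fixed.

This leaves open a basic question about adaptive stratification. Can one always
do about as well as someone who is told the best tree? A tree with $N$ leaves
has $\OO(N)$ parameters and $f$ is observed without noise, so one might expect
$N$ evaluations to be enough, up to logarithmic factors. We show that this is
correct for probabilities of events, and wrong in general.

\subsection{Stratification and the best tree}\label{sub:best}

Let $N=2^k$ with $k\geq1$. A tree of depth $k$ halves the cube along some axis,
halves each part along an axis of its own, and so on, $k$ times. Drawing one
uniform point in each of the $N$ leaves of a tree $T$ gives an unbiased
estimator with variance $V(T)/N$, where
\[
  V(T)=\frac1N\sum_{R\text{ leaf of }T}\var[f(X)\mid X\in R],
\]
and $X$ is uniform on the cube. The RMSE (root mean square error) of the best
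tree is therefore
\[
  e_N(f)=\{V_k(f)/N\}^{1/2},\qquad V_k(f)=\min_T V(T).
\]
The oracle of \citet{cwg} is greedy, so its RMSE is at least $e_N(f)$.

By an estimator with $n$ evaluations we mean any randomised algorithm that
evaluates $f$ at no more than $n$ points. Each point may depend on the values
seen before, and there is no restriction on bias or running time. We say that
an estimator $\Ih$ \emph{matches the best tree} on a class of functions if
\begin{equation}\label{eq:match}
  \pr\bigl(|\Ih-I(f)|\leq e_N(f)\bigr)\geq 3/4
  \qquad\text{for every $f$ in the class.}
\end{equation}
Each integrand is thus compared with its own best tree, and no remainder term
is allowed. Let $n^\star(N,s)$ be the least number of evaluations with which
\eqref{eq:match} can be achieved on the class of all square-integrable
functions.

\subsection{Proposed approach and main results}

We prove that, for absolute constants $c,C>0$,
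\begin{equation}\label{eq:summary}
  \frac1C\,2^{c\min(s,k)}\;\leq\;\frac{n^\star(N,s)}{N}\;\leq\;
  C\min\left\{\binom{k+s-1}{k},\ \sqrt N\,k^4\log(2s)\right\}.
\end{equation}
The ratio in the middle is the price of not knowing the strata. It grows at
least exponentially with the dimension until $s$ reaches $\log_2 N$, and by
then it is a power of $N$. The lower bound comes from a construction of two
trees that nearly agree everywhere, except on a cell much smaller than a leaf.
Our constant $c$ is very small, so this bound concerns rates rather than
practical sample sizes.

The second upper bound is attained by a two-stage method of the same form as
that of \citet{cwg}: a uniform pilot sample selects a tree, and this tree is
used to stratify. Only the selection of the tree is different. For indicator
functions, a simpler selection rule makes the price logarithmic in $N$ and $s$.
In high dimension both methods need polynomially fewer evaluations than any
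linear rule, that is, any weighted sum of values of $f$ whose random points and
weights do not depend on $f$. Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
  \centering
  \begin{tabular}{lcc}
    \hline
    & Best estimator & Best linear rule\\
    \hline
    Indicator functions & $N^{1+o(1)}$ & $\Theta(N^2)$\\
    Square-integrable functions
      & between $N^{1+c}$ and $N^{3/2+o(1)}$ & $\Theta(N^2)$\\
    \hline
  \end{tabular}
  \caption{Evaluations needed to match the best tree with $N$ leaves, when
    $N\to\infty$, $s>N$ and $\log s=N^{o(1)}$.}
  \label{tab:summary}
\end{table}

\subsection{Plan and notations}

Section~\ref{sec:algo} defines the two estimators. Section~\ref{sec:study}
reviews earlier work and states the upper and lower bounds.
Section~\ref{sec:discussion} lists what remains open. All proofs are in the
appendix.

We write $1:m$ for $\{1,\dots,m\}$, and $\log$ for the natural logarithm.
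Intervals are closed on the left and open on the right, and binary expansions
are chosen accordingly. For a rectangle $R$, we denote by $\E_R$, $\var_R$ and
$\|\cdot\|_{p,R}$ the mean, the variance and the $L^p$ norm under the uniform
\emph{probability} distribution on $R$. We drop $R$ when it is the whole cube.

\section{Proposed algorithms}\label{sec:algo}

\subsection{Decision trees}\label{sub:trees}

As in \citet{cwg}, $R[j]^-$ and $R[j]^+$ are the two halves of a rectangle $R$
along axis $j$. A \emph{dyadic rectangle of depth} $i$ is one obtained from the
cube by $i$ halvings. Let $\cT_b(R)$ be the set of functions on $R$ that are
constant on the leaves of some tree of depth $b$ with root $R$. Thus $\cT_0(R)$
consists of the constants, and $h\in\cT_b(R)$ if, for some $j$, the two
restrictions of $h$ belong to $\cT_{b-1}(R[j]^-)$ and $\cT_{b-1}(R[j]^+)$.

The numbers $V_b(R)=\min_{h\in\cT_b(R)}\|f-h\|_{2,R}^2$ satisfy
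\begin{equation}\label{eq:bellman}
  V_0(R)=\var_R(f),\qquad
  V_b(R)=\min_{j\in1:s}\frac{V_{b-1}(R[j]^-)+V_{b-1}(R[j]^+)}{2},
\end{equation}
and $V_k(f)$ is the value obtained for $b=k$ and the whole cube.

Our upper bounds rest on the fact that two trees, even of different shapes,
cannot differ only on a very small set.

\begin{lem}\label{lem:distance}
  Let $R$ be a dyadic rectangle and $g,h\in\cT_b(R)$.
  \begin{enumerate}
    \item[(a)] If $g\neq h$, then $\vol\{x\in R:g(x)\neq h(x)\}\geq2^{-b}\vol(R)$.
    \item[(b)] $\sup_R|g-h|\leq2^b\|g-h\|_{1,R}$.
  \end{enumerate}
\end{lem}

Part (a) is a standard property of polynomials in binary variables
\citep{nisan}, and part (b) follows from it.

Both of our estimators end in the same way. The pilot stage returns a tree
$\widehat T$ of depth $k$, and a function $\hh$ that is constant on its leaves.
For a multiple $n$ of $N$, we then draw $n/N$ new independent uniform points in
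each leaf, and let $\Ih$ be the average of $f$ over these $n$ points. Hence
\begin{equation}\label{eq:second}
  \E[\Ih\mid\text{pilot}]=I(f),\qquad
  \var[\Ih\mid\text{pilot}]=\frac{V(\widehat T)}{n}
  \leq\frac{\min\{\|f-\hh\|_2^2,\ \var(f)\}}{n}.
\end{equation}

\subsection{Proposed estimator}\label{sub:general}

We solve an empirical version of \eqref{eq:bellman}, from the leaves up, with a
fresh sample at each level. The squared error alone is hard to compare between
two candidates, because their difference may be concentrated on a set that the
sample misses. Lemma~\ref{lem:distance}(b) limits this concentration in terms
of the $L^1$ errors. We therefore use the criterion
\begin{equation}\label{eq:criterion}
  \Phi_R(h)=\|f-h\|_{2,R}^2+\sqrt N\,\|f-h\|_{1,R}^2 .
\end{equation}

Fix $\delta\in(0,1)$, let $q$ be the smallest odd integer with
$q\geq8\log\{3s^2(2s)^{k+1}/\delta\}$, and set
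\[
  \eta=\frac1{25(k+1)},\qquad r=\bigl\lceil4\sqrt N/\eta^2\bigr\rceil,\qquad
  n=2qrN.
\]
The pilot sample consists of $k+1$ independent batches, numbered $0,\dots,k$,
of $n$ independent uniform points each.

Let $R$ be a dyadic rectangle of depth $k-b$. Take the first $qr2^b$ points of
batch $b$ that fall in $R$, and divide them into $q$ consecutive groups of
equal size. For a function $\psi$, let $M_R(\psi)$ be the median of the $q$
group averages of $\psi$. If $R$ receives too few points, set $M_R(\psi)=0$.

For $b=0,\dots,k$ in turn, we attach a function $\hh_R\in\cT_b(R)$, together
with its tree, to every dyadic rectangle $R$ of depth $k-b$. For $b=0$, $\hh_R$
is the constant $M_R(f)$. For $b\geq1$, we proceed as follows.
\begin{enumerate}
  \item For $j\in1:s$, let $h_j$ be the function equal to $\hh_{R[j]^-}$ on
    $R[j]^-$ and to $\hh_{R[j]^+}$ on $R[j]^+$.
  \item For $i,j\in1:s$, estimate $\Phi_R(h_i)-\Phi_R(h_j)$ by
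    \[
      D_{ij}=M_R\bigl((f-h_i)^2-(f-h_j)^2\bigr)
      +\sqrt N\bigl\{M_R(|f-h_i|)^2-M_R(|f-h_j|)^2\bigr\}.
    \]
  \item Set $\hh_R=h_i$, where $i$ is the first index that minimises
    $\max_jD_{ij}$.
\end{enumerate}
The function and the tree attached to the whole cube are $\hh$ and
$\widehat T$. Including the second stage, the method makes $(k+2)n$
evaluations of $f$.

\subsection{A simpler version for indicator functions}\label{sub:indicator}

Suppose that $f$ takes its values in $\{0,1\}$, so that $I(f)$ is the
probability of an event. Let $\cB$ be the set of $\{0,1\}$-valued functions in
$\cT_k([0,1)^s)$. We draw a single pilot sample of $n$ uniform points, and take
for $\hh$ any element of $\cB$ that disagrees with $f$ at the fewest pilot
points. We take for $\widehat T$ any tree of depth $k$ that represents $\hh$.
There is no penalty and no pruning.

This minimiser can also be found by dynamic programming over dyadic rectangles.
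Every point lies in $\binom{k+s}{k}$ dyadic rectangles of depth at most $k$.
Both methods thus run in time $n\binom{k+s}{k}$, up to a factor polynomial in
$s$ and $k$. This is polynomial in $N$ when $s=\OO(\log N)$, and
quasi-polynomial in $N$ and $s$ in general.

\section{Convergence study}\label{sec:study}

We first bound the error of the two estimators. We then show that no estimator
can avoid a polynomial price, and we finish with linear rules.

\subsection{Relation to the existing literature}

Apart from \citet{cwg}, the closest work on stratification that we know of is
\citet{carpentier}. They select strata within a fixed hierarchy of partitions,
for noisy integrands, and their bounds contain additive remainder terms.

Oracle inequalities for globally optimised trees have a long history in
statistics \citep{donoho,blanchard}. A recent and general one is Theorem~3.1 of
\citet{xu}. For bounded noiseless data, it bounds the squared error of the
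least squares tree with $N$ leaves by a multiple of
$V_k(f)+\|f\|_\infty^2N\log(ns)/n$. To deduce \eqref{eq:match} from a bound of
this form, one needs $n$ at least of order $N\|f\|_\infty V_k(f)^{-1/2}$. This
grows without limit as $V_k(f)\to0$, which is the case where stratification is
most useful.

In the extreme case $V_k(f)=0$, with $f$ an indicator, our problem is related
to the exact learning of Boolean decision trees. \citet{bshouty19,bshouty21}
learn a tree of depth $k$ in $s$ variables from about $N^2+N\log s$ chosen
queries, up to logarithmic factors, against a lower bound of order $N\log s$.

Requirement \eqref{eq:match} is an integration analogue of instance optimality
in probability \citep{cohen}. For sparse vectors observed through random linear
measurements, that property costs only a logarithmic factor in the Euclidean
norm. Theorem~\ref{thm:lower} shows that trees observed through point values
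behave differently.

Several of our tools are borrowed. Dynamic programming over dyadic rectangles
goes back to \citet{donoho}, and pairwise comparisons by medians of means are
surveyed by \citet{lugosi}. The proof of Theorem~\ref{thm:indicator} follows
the pattern of \citet{karger}, who combines a count of small cuts in a graph
with a union bound. The lower bound uses a partition theorem of \citet{biro},
the idea of erasing a register by running a computation backwards
\citep{bennett}, and Hamming codes.

\subsection{Estimated trees}

\begin{thm}\label{thm:upper}
  The estimator of Section~\ref{sub:general} makes
  \[
    \OO\bigl(N^{3/2}k^3\{k\log(2s)+\log(1/\delta)\}\bigr)
  \]
  evaluations, with an absolute implied constant. For every square-integrable
  $f$ it is unbiased and, with probability at least $1-\delta$,
  \[
    \var[\Ih\mid\mathrm{pilot}]\leq e_N(f)^2/100.
  \]
  For $\delta=1/8$, it matches the best tree on all square-integrable
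  functions.
\end{thm}

No smoothness, monotonicity or boundedness is assumed. If $f$ takes its values
in $[0,1]$, then \eqref{eq:second} also gives the unconditional bound
$\var(\Ih)\leq e_N(f)^2/100+\delta/(4n)$.

For indicator functions the exponent $3/2$ drops to $1$.

\begin{thm}\label{thm:indicator}
  Let $f$ be the indicator of a measurable set, and let $n$ be a multiple of
  $N$ with $n\geq240\,Nk\log(s+3)$. The estimator of
  Section~\ref{sub:indicator} makes $2n$ evaluations and is unbiased. With
  probability at least $1-2e^{-n/(48N)}$ one has $\|f-\hh\|_2^2\leq4V_k(f)$.
  Consequently
  \[
    \var(\Ih)\leq\frac{4V_k(f)+e^{-n/(48N)}}{n},
  \]
  and the estimator matches the best tree on indicator functions.
\end{thm}

The usual remainder of order $N/n$ is here replaced by one that is
exponentially small in $n/N$. In particular, a Boolean tree of depth $k$ is
recovered exactly from $\OO(Nk\log(2s))$ uniform random points. The budget is
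optimal up to its logarithmic factors, since of the order of $N$ evaluations
are needed to tell the zero function from the indicator of an unknown leaf of a
given tree.

\subsection{Limits of adaptation}

One might hope to extend Theorem~\ref{thm:indicator} to all bounded functions,
perhaps by choosing the evaluation points sequentially. Our main result rules
this out.

\begin{thm}\label{thm:lower}
  Let $w=\lfloor2^{-40}\min(k,s-1)\rfloor$ and assume $w\geq1$. There exist
  $\rho>0$ and a finite class $\cC$ of functions from $[0,1)^s$ to $[0,1]$ with
  the following properties.
  \begin{enumerate}
    \item[(a)] $e_N(f)\leq\rho$ for all $f\in\cC$.
    \item[(b)] For every estimator with at most $2^{w/2}N/4$ evaluations, there
      is an $f\in\cC$ such that
      \[
        \pr\bigl(|\Ih-I(f)|\geq2^{w/2}\rho/2\bigr)\geq3/8.
      \]
  \end{enumerate}
  In particular, $n^\star(N,s)>2^{w/2}N/4$ as soon as $w\geq3$.
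\end{thm}

When $s$ is at least proportional to $\log N$, the factor $2^{w/2}$ is a power
of $N$. An estimator may then be given polynomially more evaluations than the
best tree, and still be polynomially less accurate.

The core of the proof is the following construction. We say that a function on
$\{0,1\}^p$ \emph{has depth at most $b$} if it can be computed by reading at
most $b$ bits of its argument, each chosen in view of those already read.

\begin{prop}\label{prop:two}
  For every integer $w\geq1$ there exist $p<2^{19}w$ and two functions
  $g,h:\{0,1\}^p\to[0,1]$, both of depth at most $p-w$, such that
  \[
    g(0)=1,\qquad h(0)=0,\qquad\sum_{z\neq0}\{g(z)-h(z)\}^2\leq4^{-w}.
  \]
\end{prop}

Every leaf of either tree contains at least $2^w$ points, and yet $g-h$ is
essentially the indicator of a single point. By Lemma~\ref{lem:distance}(b),
the sum of $|g-h|$ must still be at least $2^w$. The construction spreads this
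mass so thinly that it is negligible in $L^2$, which is impossible for
$\{0,1\}$-valued functions. A second step makes a large proportion of all
points play the role of the origin, so that an adaptive estimator cannot work
out where to look.

\subsection{Linear rules}

A linear rule is an estimator $\sum_{i=1}^n\omega_if(X_i)$ in which the joint
distribution of the real weights $\omega_i$ and the points $X_i$ does not
depend on $f$. Examples include any fixed stratification, Latin hypercube
sampling, scrambled nets and shifted lattice rules.

\begin{thm}\label{thm:linear}
  \leavevmode
  \begin{enumerate}
    \item[(a)] Some unbiased linear rule with at most
      $16N\min\bigl\{N,\binom{k+s-1}{k}\bigr\}$ points matches the best tree on
      all square-integrable functions.
    \item[(b)] If $s\geq3$, a linear rule that matches the best tree on
      indicator functions has more than $N\min(N,s-1)/128$ points.
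  \end{enumerate}
\end{thm}

Part (a) is included for comparison. It combines a familiar property of random
digital nets \citep[see][for related results]{owen,pan} with the sparsity of
the Walsh expansion of a tree \citep{km}. Part (b) shows that, for $s>N$, its
budget of order $N^2$ cannot be improved by any linear rule.

Together, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:linear} locate
the dimension at which adaptation stops being almost free.

\begin{cor}\label{cor:threshold}
  The bounds \eqref{eq:summary} hold. If $N\to\infty$ and $s=s(N)$, then
  $n^\star(N,s)=N^{1+o(1)}$ if and only if $s=o(\log N)$.
\end{cor}

\section{Discussion and future work}\label{sec:discussion}

In high dimension, a pilot sample finds a good tree much more economically than
a linear rule can imitate one. For probabilities of events it does so at
essentially no cost in evaluations. For general integrands a polynomial cost is
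unavoidable, so any guarantee of matching the best tree with an almost linear
budget has to restrict either the integrand or the dimension.

We have not determined the exact exponent. When $s\geq\log_2N$ and
$\log s=N^{o(1)}$, our bounds place it between $1+2^{-41}$ and $3/2$, and we
have not tried to optimise the first number. Our results also count evaluations
of $f$ only. Unlike the greedy method of \citet{cwg}, our estimators do not run
in $\OO(N\log N)$ time, and we do not know whether Theorem~\ref{thm:upper} can
be achieved in time polynomial in $N$ and $s$. Finally, it would be useful to
know whether monotone integrands behave like indicator functions or like
general ones.

\appendix

\section*{Proofs}

\subsection*{Proof of Lemma~\ref{lem:distance}}

Each halving below $R$ tests one binary digit of one coordinate. Under the
uniform distribution on $R$, the digits not fixed by $R$ are independent fair
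bits. The indicator of a leaf is a polynomial of degree $b$ in these bits, so
$g-h$ is a multilinear polynomial of degree at most $b$ in finitely many of
them.

If $g\neq h$, choose a monomial of maximal degree in $g-h$. Its coefficient is
unchanged when the bits outside it are given any values. For each such choice,
$g-h$ is therefore non-zero for at least one of the at most $2^b$ values of the
bits in the monomial. This proves (a).

For (b), take $x\in R$ with, say, $h(x)<g(x)$. For $h(x)\leq t<g(x)$, the
functions $\ind\{g>t\}$ and $\ind\{h>t\}$ belong to $\cT_b(R)$ and differ at
$x$. By (a),
\[
  \|g-h\|_{1,R}=\int_{-\infty}^{\infty}
  \bigl\|\ind\{g>t\}-\ind\{h>t\}\bigr\|_{1,R}\dd t\geq2^{-b}\{g(x)-h(x)\}.
\]

\subsection*{Proof of Theorem~\ref{thm:upper}}

The number of evaluations is $2(k+2)qrN$, which has the stated order.
Unbiasedness follows from \eqref{eq:second}.

\paragraph{Accuracy of the medians.}
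Fix a dyadic rectangle $R$ of depth $k-b$, and condition on batches
$0,\dots,b-1$. This fixes the functions $\psi$ to which $M_R$ is applied. There
are at most $s^2+s$ of them. They are square integrable, because the candidates
are bounded and
\begin{equation}\label{eq:factor}
  (f-h_i)^2-(f-h_j)^2=(h_j-h_i)(2f-h_i-h_j).
\end{equation}

The number of points of batch $b$ in $R$ is binomial with mean $2qr2^b$. By the
Chernoff bound, it is below half its mean with probability at most
$\exp(-qr2^b/4)\leq e^{-q/8}$. Given that there are enough points, those used
by $M_R$ are independent and uniform on $R$.

By Chebyshev's inequality, each group average then differs from $\E_R\psi$ by
more than $2\{\var_R(\psi)/(r2^b)\}^{1/2}$ with probability at most $1/4$. The
median can do so only if at least half of the groups do. By Hoeffding's
inequality, this has probability at most $e^{-q/8}$.

There are at most $(2s)^{k+1}$ dyadic rectangles of depth at most $k$, and each
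contributes at most $s^2+s+1\leq3s^2$ bad events. Since
$2/\sqrt r\leq\eta N^{-1/4}$, the choice of $q$ ensures that, with probability
at least $1-\delta$, every median computed by the algorithm satisfies
\begin{equation}\label{eq:mom}
  |M_R(\psi)-\E_R\psi|\leq\eta\,2^{-b/2}N^{-1/4}\var_R(\psi)^{1/2}.
\end{equation}
We work on this event from now on.

\paragraph{One selection step.}
Let $b\geq1$, and write $\Phi_j=\Phi_R(h_j)$ and $B_j=\|f-h_j\|_{1,R}$. By
\eqref{eq:criterion},
\[
  \|f-h_j\|_{2,R}\leq\Phi_j^{1/2},\qquad B_j\leq N^{-1/4}\Phi_j^{1/2}.
\]
By \eqref{eq:mom}, $M_R(|f-h_j|)$ is within $\eta N^{-1/4}\Phi_j^{1/2}$ of
$B_j$. Hence
\[
  \sqrt N\,\bigl|M_R(|f-h_j|)^2-B_j^2\bigr|\leq\eta(2+\eta)\Phi_j\leq3\eta\Phi_j.
\]
Next, let $\psi$ be the function in \eqref{eq:factor}. As $h_i,h_j\in\cT_b(R)$,
Lemma~\ref{lem:distance}(b) gives $\sup_R|h_i-h_j|\leq2^b(B_i+B_j)$, so that
\[
  \|\psi\|_{2,R}\leq2^bN^{-1/4}\bigl(\Phi_i^{1/2}+\Phi_j^{1/2}\bigr)^2
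  \leq2^{b+1}N^{-1/4}(\Phi_i+\Phi_j).
\]
Since $2^{b/2}\leq\sqrt N$, \eqref{eq:mom} yields
$|M_R(\psi)-\E_R\psi|\leq2\eta(\Phi_i+\Phi_j)$. Adding up the errors,
\[
  |D_{ij}-(\Phi_i-\Phi_j)|\leq5\eta(\Phi_i+\Phi_j).
\]

Let $j_\star$ minimise $\Phi_j$. For every $j$,
\[
  D_{j_\star j}\leq(1+5\eta)\Phi_{j_\star}-(1-5\eta)\Phi_j\leq10\eta\Phi_{j_\star}.
\]
The selected index $i$ therefore satisfies
\[
  (1-5\eta)\Phi_i-(1+5\eta)\Phi_{j_\star}\leq D_{ij_\star}
  \leq\max_jD_{j_\star j}\leq10\eta\Phi_{j_\star}.
\]
As $\eta\leq1/25$, it follows that
\begin{equation}\label{eq:step}
  \Phi_R(\hh_R)\leq\frac{1+15\eta}{1-5\eta}\min_j\Phi_R(h_j)
  \leq(1+25\eta)\min_j\Phi_R(h_j).
\end{equation}

\paragraph{Induction.}
We claim that, for every dyadic rectangle $R$ of depth $k-b$,
\begin{equation}\label{eq:induction}
  \Phi_R(\hh_R)\leq(1+25\eta)^{b+1}(1+\sqrt N)\,V_b(R).
\end{equation}
For $b=0$, \eqref{eq:mom} gives $\|f-\hh_R\|_{2,R}^2\leq(1+\eta^2)\var_R(f)$,
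and the claim follows because the $L^1$ norm is at most the $L^2$ norm. For
$b\geq1$, convexity of the square gives
\[
  \Phi_R(h_j)\leq\tfrac12\Phi_{R[j]^-}(\hh_{R[j]^-})
  +\tfrac12\Phi_{R[j]^+}(\hh_{R[j]^+}).
\]
Together with \eqref{eq:step}, \eqref{eq:bellman} and the claim for $b-1$, this
proves \eqref{eq:induction}.

For the whole cube, $(1+25\eta)^{k+1}\leq e$, so
$\|f-\hh\|_2^2\leq6\sqrt N\,V_k(f)$. Since
$n\geq8N^{3/2}/\eta^2\geq600N^{3/2}$, \eqref{eq:second} bounds the conditional
variance by $V_k(f)/(100N)$. For $\delta=1/8$, Chebyshev's inequality shows
that the error exceeds $e_N(f)$ with probability at most $1/8+1/100<1/4$.

\subsection*{Proof of Theorem~\ref{thm:indicator}}

For $h\in\cB$, let $L(h)=\vol\{h\neq f\}=\|f-h\|_2^2$. We first show that few
trees are close to $f$.

\begin{lem}\label{lem:count}
  For every integer $i\geq1$, at most $(s+3)^{5ki}$ functions $h\in\cB$ satisfy
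  $L(h)\leq i/N$.
\end{lem}

\begin{proof}
  Take such an $h$, and a tree of depth $k$ that represents it. Call a node $R$
  \emph{heavy} if $\vol(R\cap\{h\neq f\})\geq1/(2N)$, and \emph{light}
  otherwise. The nodes of a given depth are disjoint, so at most $2i$ of them
  are heavy.

  Let $R$ be a light node of depth $k-b$. By Lemma~\ref{lem:distance}(a), two
  distinct elements of $\cT_b(R)$ differ on a set of volume at least $1/N$. The
  restriction of $h$ to $R$ is thus the only element of $\cT_b(R)$ that differs
  from $f$ on a set of volume less than $1/(2N)$. In particular, it is
  determined by $f$ and $R$.

  Now traverse the tree depth first. At a light node, write $*$ and do not
  descend. At a heavy leaf, write the value of $h$. At a heavy internal node,
  write its axis and visit its two children. Given $f$, the resulting word
  determines $h$, and the reader can tell where it ends. It uses an alphabet of
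  $s+3$ symbols. There are at most $2ki$ heavy internal nodes, so its length is
  at most $1+4ki$. Padding all words to length $5ki$ gives the bound.
\end{proof}

Let $h_\star$ minimise $L$ over $\cB$, and let $L_\star=L(h_\star)$. On a leaf
where $f$ has mean $\pi$, the majority value is wrong on a fraction
$\min(\pi,1-\pi)\leq2\pi(1-\pi)$ of the leaf. Applying this to the best tree
gives $L_\star\leq2V_k(f)$. It is therefore enough to bound the probability
that $L(\hh)>2L_\star$.

Fix $h\in\cB$ with $L=L(h)>2L_\star$. Then $h\neq h_\star$, so
Lemma~\ref{lem:distance}(a) gives $L+L_\star\geq1/N$, and hence $L\geq2/(3N)$.
It follows that $L\geq i/(2N)$, where $i=\lceil NL\rceil$.

For a uniform point $X$, let
$Z=\ind\{h(X)\neq f(X)\}-\ind\{h_\star(X)\neq f(X)\}$, and put
$\alpha=\pr(Z=1)$ and $\beta=\pr(Z=-1)$. Then $\alpha-\beta\geq L/2$ and
$\alpha+\beta\leq3L/2$, so
\[
  \inf_{\lambda\geq0}\E e^{-\lambda Z}=1-(\sqrt\alpha-\sqrt\beta)^2
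  \leq1-\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\leq1-\frac L{12}.
\]
The function $h$ can be selected only if the sum of the $n$ pilot values of $Z$
is at most zero. This has probability at most $e^{-nL/12}\leq e^{-ni/(24N)}$.
By Lemma~\ref{lem:count} and the condition on $n$,
\[
  \pr\{L(\hh)>2L_\star\}\leq\sum_{i\geq1}(s+3)^{5ki}e^{-ni/(24N)}
  \leq\sum_{i\geq1}e^{-ni/(48N)}\leq2e^{-n/(48N)}.
\]
The variance bound now follows from \eqref{eq:second} and $\var(f)\leq1/4$.
Finally, $n\geq240N$, so by Chebyshev's inequality the error exceeds $e_N(f)$
with probability at most $2e^{-5}+1/60<1/4$.

\subsection*{Proof of Proposition~\ref{prop:two}}

We identify a point of $\{0,1\}^\ell$ with the set of its non-zero coordinates.
A \emph{subcube} is a set of the form $[A,B]=\{S:A\subseteq S\subseteq B\}$.
Its dimension is $|B|-|A|$, and the coordinates outside $B\setminus A$ are said
to be fixed. We use the following result.

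\begin{prop}[\citealp{biro}]\label{prop:stanley}
  The non-empty subsets of a non-empty finite set $W$ can be partitioned into
  subcubes $[A,B]$, each of which has $|B|\geq|W|/2$.
\end{prop}

Apply it with $|W|=4w$. Let $\cP$ be the union of the parts with $|A|\leq w$,
and let $\cF$ be the union of the other parts. The power set of $W$ is then a
disjoint union
\begin{equation}\label{eq:split}
  2^W=\{\emptyset\}\sqcup\cP\sqcup\cF,
\end{equation}
where $\cP$ is a disjoint union of subcubes of dimension at least $w$, and
every member of $\cF$ has more than $w$ elements.

Call a \emph{packing function} any function $\sum_C\gamma_C\ind_C$, where the
$C$ are pairwise disjoint subcubes of dimension at least $w$, and
$\gamma_C\in[0,1]$. These subcubes need not be the leaves of a tree. We first
prove the result for packing functions, and then convert them into trees.

\begin{lem}\label{lem:packing}
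  Let $\ell=12\cdot2^{14}w$. There are packing functions $G$ and $H$ on
  $\{0,1\}^\ell$ such that $G(0)=1$, $H(0)=0$ and
  $\sum_{u\neq0}\{G(u)-H(u)\}^2\leq4^{-w}$.
\end{lem}

\begin{proof}
  The plan is to build a long chain of disjoint sets that starts at the origin,
  and to let $G$ and $H$ decrease slowly along it.

  Let $Q=2^{14}$ and $J=2^{10w}$. At most $2^{4w}Q^{3w}$ words of length $4w$
  over the alphabet $1:Q$ agree with a given word in $w$ places or more. Since
  $Q^{4w}/(2^{4w}Q^{3w})=J$, a greedy choice gives words $c_1,\dots,c_J$, any
  two of which agree in fewer than $w$ places.

  Index the $\ell$ coordinates by $\{0,1,2\}\times(1:4w)\times(1:Q)$, and call
  the first component of the index the \emph{register}. For $t\in1:J$, let
  \[
    W_t=\{(t\bmod3,\ i,\ c_t(i)):i\in1:4w\}.
  \]
  Then $|W_t|=4w$, and $|W_t\cap W_{t'}|<w$ for $t\neq t'$. The sets $W_t$ and
  $W_{t+1}$ lie in different registers. Let $\cP_t$ and $\cF_t$ be given by
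  \eqref{eq:split} for $W=W_t$.

  For two families of sets, write
  $\mathcal A*\mathcal A'=\{A\cup A':A\in\mathcal A,\ A'\in\mathcal A'\}$.
  Define $\cX_0,\dots,\cX_J$ and $\cY_0,\dots,\cY_{J-1}$ by
  $\cX_0=\{\emptyset\}$, $\cY_0=\cP_1$ and, for $t\geq1$,
  \begin{align*}
    \cX_{2t-1}&=\cF_t, & \cY_{2t-1}&=\cF_t*\cP_{t+1},\\
    \cX_{2t}&=\cF_t*\cF_{t+1}, & \cY_{2t}&=\cP_t*\cF_{t+1}.
  \end{align*}
  Along this chain, the next register is filled, and the previous one is then
  emptied.

  We check that all these families are pairwise disjoint. Only the member of
  $\cX_0$ meets no register. The members of $\cP_1$ and of the $\cF_t$ meet
  exactly one register. A member of $\cF_t$ has more than $w$ elements, so it
  is contained in no $W_{t'}$ with $t'\neq t$. Moreover $\cP_1$ and $\cF_1$ are
  disjoint. This settles the families that meet one register.

  A member of $\cY_{2t-1}$, $\cX_{2t}$ or $\cY_{2t}$ meets exactly the
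  registers $t$ and $t+1$ modulo $3$, and this pair determines $t$ modulo $3$.
  Suppose that it also belongs to one of the three families with index $t'$.
  Its two parts then lie in $W_t\cap W_{t'}$ and in $W_{t+1}\cap W_{t'+1}$. One
  of the parts has more than $w$ elements, so $t=t'$. For a given $t$, the
  three families are disjoint by \eqref{eq:split}.

  For $0\leq j<J$, let $\cK_j=\cX_j\sqcup\cY_j\sqcup\cX_{j+1}$. By
  \eqref{eq:split},
  \[
    \cK_0=2^{W_1},\qquad\cK_{2t-1}=\cF_t*2^{W_{t+1}},\qquad
    \cK_{2t}=2^{W_t}*\cF_{t+1}.
  \]
  Hence every $\cK_j$ is a disjoint union of subcubes of dimension $4w$.
  Likewise, every $\cY_j$ is a disjoint union of subcubes of dimension at least
  $w$. Put $\lambda_j=1-j/J$ and, with sums over $0\leq j<J$,
  \[
    G=\sum_{j\text{ even}}\lambda_j\ind_{\cK_j}
      +\sum_{j\text{ odd}}\lambda_j\ind_{\cY_j},\qquad
    H=\sum_{j\text{ even}}\lambda_j\ind_{\cY_j}
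      +\sum_{j\text{ odd}}\lambda_j\ind_{\cK_j}.
  \]
  The sets that appear in $G$ are pairwise disjoint, and so are those that
  appear in $H$. Both are therefore packing functions, and $G(0)=1$, $H(0)=0$.
  Since $\lambda_J=0$,
  \[
    G-H=\sum_{j=0}^{J-1}(-1)^j\lambda_j(\ind_{\cX_j}+\ind_{\cX_{j+1}})
    =\ind_{\cX_0}-\frac1J\sum_{j=1}^J(-1)^j\ind_{\cX_j}.
  \]
  Each $\cX_j$ has at most $2^{8w}$ members. The sum of $(G-H)^2$ outside the
  origin is thus at most $2^{8w}/J=4^{-w}$.
\end{proof}

\begin{lem}\label{lem:simulate}
  Let $G$ and $H$ be packing functions on $\{0,1\}^\ell$. There are functions
  $g,h:\{0,1\}^\ell\times\{0,1\}^\ell\to[0,1]$, of depth at most $2\ell-w$,
  such that $g(0,0)=G(0)$, $h(0,0)=H(0)$ and
  \[
    |g(u,v)-h(u,v)|=\ind\{u=v\}\,|G(u)-H(u)|\qquad\text{for all }u,v.
  \]
\end{lem}

\begin{proof}
  Write $G=\sum_C\gamma_C\ind_C$, and let
  $\widetilde G(u,v)=\sum_C\gamma_C\ind_C(u)\ind_C(v)$. Define $\widetilde H$
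  from $H$ in the same way. Note that $\widetilde G(u,u)=G(u)$ and
  $\widetilde H(u,u)=H(u)$.

  Consider the following scan, which has a state in $\{0,1\}$. For
  $i=1,\dots,\ell$, it reads $u_i$ if the state is $0$, and $v_i$ if the state
  is $1$. It calls this bit $a_i$, and switches state if $a_i=1$. Let $g(u,v)$
  be $\widetilde G(u,v)$ if the scan started in state $0$ ends in state $0$,
  and $\widetilde H(u,v)$ if it ends in state $1$. Define $h$ by the same rule,
  with the scan started in state $1$.

  Compare the two scans. Once their states agree, they agree for ever. If their
  states differ before step $i$, then one scan reads $u_i$ and the other reads
  $v_i$. Their states then still differ after that step if and only if
  $u_i=v_i$. The final states therefore differ if and only if $u=v$. This gives
  the formula for $|g-h|$. At $(0,0)$ no switch occurs, so $g(0,0)=G(0)$ and
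  $h(0,0)=H(0)$.

  It remains to bound the depth. A scan reads $\ell$ bits. Suppose that it
  calls for $\widetilde G(u,v)$; the other case is identical. If $u$ and $v$
  both lie in a subcube $C$, then so does $a=(a_1,\dots,a_\ell)$, because
  $a_i\in\{u_i,v_i\}$ for each $i$. The subcubes of $G$ are disjoint, so at
  most one of them contains $a$. If none does, then $\widetilde G(u,v)=0$. If
  $C$ does, then $\widetilde G(u,v)=\gamma_C\ind_C(u)\ind_C(v)$. This value is
  found by reading the unread bit of $(u_i,v_i)$ for each fixed coordinate $i$
  of $C$, and there are at most $\ell-w$ such coordinates.
\end{proof}

Proposition~\ref{prop:two} follows from the two lemmas, with
$p=2\ell=24\cdot2^{14}w<2^{19}w$.

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $p$, $g$ and $h$ be given by Proposition~\ref{prop:two}.

\paragraph{Hiding the origin.}
Let $d=2^{21}-1$. The Hamming code of length $d$ contains a fraction $2^{-21}$
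of $\{0,1\}^d$, and every word outside the code becomes a codeword when a
suitable single bit is flipped. Let $m=dp$, so that
$m<2^{40}w\leq\min(k,s-1)$.

Cut $y\in\{0,1\}^m$ into $p$ blocks of length $d$. Define
$\varphi(y)\in\{0,1\}^p$ by $\varphi(y)_i=1$ if block $i$ is a codeword, and
$\varphi(y)_i=0$ otherwise. Let $\Omega=\{y:\varphi(y)=0\}$. Since
$1-x\geq4^{-x}$ for $0\leq x\leq1/2$,
\begin{equation}\label{eq:omega}
  |\Omega|=2^m(1-2^{-21})^p\geq2^{m-p/2^{20}}\geq2^{m-w/2}.
\end{equation}

Fix $y\in\Omega$. In each block, mark the bit whose flip turns that block of
$y$ into a codeword. Let $S_y$ be the set of words that agree with $y$ on all
unmarked bits. The map $\varphi$ is a bijection from $S_y$ onto $\{0,1\}^p$,
and it sends $y$ to $0$. Let $F=g\circ\varphi$, and let $F_y$ be equal to
$h\circ\varphi$ on $S_y$ and to $F$ elsewhere.

Both $F$ and $F_y$ have depth at most $m-w$. Indeed, first read the $m-p$
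unmarked bits. This reveals whether the argument lies in $S_y$. Each component
of $\varphi$ can now be found by reading one marked bit, so $g\circ\varphi$ or
$h\circ\varphi$ can be computed with at most $p-w$ further reads.

By Proposition~\ref{prop:two}, $F(y)=1$, $F_y(y)=0$, and
\begin{equation}\label{eq:close}
  \sum_{y'\in\{0,1\}^m}\bigl\{F(y')-\ind\{y'=y\}-F_y(y')\bigr\}^2
  =\sum_{z\neq0}\{g(z)-h(z)\}^2\leq4^{-w}.
\end{equation}
So $F$ remains very close to a tree when its value at any one point of $\Omega$
is changed from $1$ to $0$.

\paragraph{The class $\cC$.}
Let $k'=k-m+w$. For $x\in[0,1)^s$, let $y(x)\in\{0,1\}^m$ list the first binary
digits of coordinates $1,\dots,m$. Let $\zeta(x)\in\{0,1\}^{k'}$ list the first
$k'$ digits of coordinate $s$; recall that $s>m$. For $y\in\Omega$ and
$\zeta\in\{0,1\}^{k'}$, define the cell
\[
  E_{y,\zeta}=\{x:y(x)=y,\ \zeta(x)=\zeta\}.
\]
The cells are disjoint, and each has volume $\tau=2^{-m-k'}=2^{-w}/N$. By
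\eqref{eq:omega}, there are at least $2^{w/2}N$ of them. Let $\cC$ consist of
the function $f_0(x)=F(y(x))$ and of all the functions
$f_{y,\zeta}=f_0-\ind_{E_{y,\zeta}}$. These take values in $[0,1]$, because
$f_0=1$ on every cell.

Reading the digits of $\zeta(x)$ in order, and then at most $m-w$ bits of
$y(x)$, amounts to at most $k$ successive halvings. Leaves of smaller depth may
be halved further in any way. Thus $f_0\in\cT_k([0,1)^s)$, and $V_k(f_0)=0$.
For the same reason, $\cT_k([0,1)^s)$ contains the function equal to
$F_y(y(x))$ when $\zeta(x)=\zeta$, and to $f_0(x)$ otherwise. By
\eqref{eq:close}, its squared $L^2$ distance to $f_{y,\zeta}$ is at most
$4^{-w}\tau$. Every $f\in\cC$ therefore satisfies
\[
  e_N(f)^2\leq4^{-w}\tau/N=2^{-w}\tau^2.
\]
This proves (a) with $\rho=2^{-w/2}\tau$.

\paragraph{No estimator finds the cell.}
Run an estimator with at most $2^{w/2}N/4$ evaluations on $f_0$. It visits at
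most a quarter of the cells, so some cell $E_{y,\zeta}$ is visited with
probability at most $1/4$. Now run it on $f_{y,\zeta}$ with the same random
seed. If the first run avoids that cell, the two runs see the same values and
return the same number.

The two integrals differ by $\tau$, so this common number is at distance at
least $\tau/2$ from one of them. The probabilities of an error of at least
$\tau/2$ in the two runs thus add up to at least $3/4$, and one of them is at
least $3/8$. Since $\tau/2=2^{w/2}\rho/2$, this proves (b). For $w\geq3$ we
have $\tau/2>\rho$, so the estimator violates \eqref{eq:match}.

\subsection*{Proof of Theorem~\ref{thm:linear}}

\paragraph{Part (a).}
A Walsh function is $(-1)$ raised to the sum of a finite set of binary digits
of the coordinates. The indicator of a dyadic rectangle of depth $k$ is a
linear combination of $N$ Walsh functions, and the set of these functions
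depends only on the side lengths of the rectangle. There are
$\binom{k+s-1}{k}$ possible vectors of side lengths. Hence a function
$g\in\cT_k([0,1)^s)$ with $\|f-g\|_2^2=V_k(f)$ is a combination of at most
$D=N\min\{N,\binom{k+s-1}{k}\}$ Walsh functions.

Choose $n=2^m$ with $8D\leq n\leq16D$. Let $U_0,\dots,U_m$ be independent
uniform points, and let $\oplus$ denote digit-wise addition modulo $2$. Let
$\Ih(f)$ be the average of $f$ over the $n$ points
$U_0\oplus\bigoplus_{j\in A}U_j$, for $A\subseteq1:m$. These points are uniform
and pairwise independent. The rule is thus unbiased and, by Chebyshev's
inequality, $|\Ih(f-g)-I(f-g)|$ exceeds $e_N(f)$ with probability at most
$N/n\leq1/8$.

For a non-constant Walsh function $\chi$,
\[
  \Ih(\chi)=\chi(U_0)\prod_{j=1}^m\frac{1+\chi(U_j)}2,
\]
which equals $I(\chi)=0$ except with probability $1/n$. Hence $\Ih(g)\neq I(g)$
with probability at most $D/n\leq1/8$, and \eqref{eq:match} follows.

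\paragraph{Part (b).}
Let $\mu=\min(N,s-1)$, and suppose that $1\leq n\leq N\mu/128$. This forces
$N\geq16$. We construct a random indicator function $f$ with $e_N(f)=0$.

Cut the cube into $N/4$ equal slabs along axis $1$. In each slab,
independently, pick a uniform pair of distinct axes $i,j\in\{2,\dots,s\}$, and
halve the slab along both. This gives a tree of depth $k$. Let the values of
$f$ on its leaves be independent fair bits.

Condition on the points and weights of the rule. The weight of a set is the
total weight of the points in it, and a leaf is \emph{wrong} if its weight is
not $1/N$. At least $N/8$ slabs contain at most $8n/N\leq\mu/16$ points.
Consider such a slab $S$, and let $\nu$ be its number of points. If $S$ has
weight zero, then it certainly contains a wrong leaf.

Otherwise, let $\chi_i(x)=\pm1$ according to the first digit of coordinate $i$,
and consider the symmetric matrix
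\[
  \Gamma_{ij}=\sum_{l:\,X_l\in S}\omega_l\,\chi_i(X_l)\chi_j(X_l),
  \qquad i,j\in\{2,\dots,s\}.
\]
It has rank at most $\nu$, and its diagonal entries are non-zero. Join $i\neq
j$ by an edge if $\Gamma_{ij}\neq0$. An independent set of this graph gives an
invertible diagonal submatrix, so it has at most $\nu$ vertices. By Tur\'an's
theorem, the average degree is at least $(s-1)/\nu-1$. The pair picked in $S$
is therefore an edge with probability at least
\[
  \frac1\nu-\frac1{s-1}\geq\frac{15}\mu\geq\frac{15}N.
\]
In that case $S$ contains a wrong leaf, since four leaves of equal weight would
give $\Gamma_{ij}=0$.

By independence, no leaf is wrong with probability at most
$(1-15/N)^{N/8}\leq e^{-15/8}<1/6$. If some leaf is wrong, flipping the value
of $f$ on it changes $\Ih-I(f)$, so the rule is exact with conditional
probability at most $1/2$. Altogether $\pr\{\Ih=I(f)\}\leq2/3$. This remains
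true after averaging over the points and weights. It therefore holds for at
least one fixed $f$, which contradicts \eqref{eq:match}.

\subsection*{Proof of Corollary~\ref{cor:threshold}}

The upper bounds in \eqref{eq:summary} are Theorem~\ref{thm:linear}(a) and
Theorem~\ref{thm:upper}. The lower bound is Theorem~\ref{thm:lower} when
$w\geq3$. For smaller $w$ it follows, after adjusting $C$, from
$n^\star(N,s)>N/4$. To see the latter, apply the last step of the proof of
Theorem~\ref{thm:lower} to the zero function and the indicators of the $N$
leaves of a fixed tree, all of which have $e_N(f)=0$.

If $s=o(k)$, then $\binom{k+s-1}{k}\leq\{e(k+s)/s\}^s=2^{o(k)}$, so
$n^\star(N,s)=N^{1+o(1)}$. Otherwise, there is a $\kappa\in(0,1]$ such that
$s\geq\kappa k$ along a subsequence, and there
$n^\star(N,s)\geq N^{1+c\kappa}/C$.

\end{document}
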